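# ORACLE COMPLEXITY OF ONE-SIDED LIPSCHITZ DIFFERENTIAL OPTIMIZATION IN FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to one logarithmic factor, how many static optimization problems must be solved to compute the state of a differential optimization problem in $\mathbb R^n$ with a small error $\varepsilon$. The objective need not be differentiable. We assume that the velocity mapping is bounded and one-sided Lipschitz, and that the objective is accessible only through a solver returning one minimizer at a chosen state. For $n\ge3$, every deterministic algorithm needs $\Omega(\min\{n/\varepsilon,1/\varepsilon^2\})$ solver calls in the worst case. A new cutting-plane algorithm needs $O(n\varepsilon^{-1}\log(1/\varepsilon))$ calls. If $k\ge1$ is an integer and $n\ge k\varepsilon^{-1/k}$, the lower bound also holds for randomized algorithms, up to a factor $c^k$. In particular, the explicit Euler scheme is optimal up to a constant when $n\ge1/\varepsilon$.

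## 1. Introduction

Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and let $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$. For a state $x$, write $\mathrm{SOL}(K,g(x,\cdot))$ for the solution set of the static problem

$$\text{Minimize } g(x,w)\quad\text{subject to } w\in K. \tag{1}$$

The differential optimization problem (DOP) couples (1) with a differential equation:

$$\dot x(t)=f(x(t))+B(x(t))w(t),\qquad w(t)\in \mathrm{SOL}(K,g(x(t),\cdot)),\qquad x(0)=x^0. \tag{2}$$

Differential equations with embedded optimization problems describe microbial growth [10] and atmospheric particles [14]. They are closely related to differential variational inequalities [20]. Wang, Tao and Tang [22] introduced DOP (2) in order to dispense with differentiability of $g$. They proved existence for convex $g$, studied perturbations of the data, and considered convergence along a subsequence of the scheme

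$$x_{i+1}=x_i+l\big(f(x_i)+B(x_i)w_i\big),\qquad w_i\in \mathrm{SOL}(K,g(x_i,\cdot)). \tag{3}$$

They gave no error estimate, and they ended by asking how far the approach can be realized for large-scale problems. The expensive operation in (3) is the solution of (1). We therefore ask how often (1) has to be solved, by any algorithm, as a function of the dimension $n$ and the accuracy $\varepsilon$.

Some stability assumption is needed, because every differential equation with a bounded continuous right-hand side is a DOP with convex $g$ (Theorem 3.2). We use the usual one, the one-sided Lipschitz condition. Under this condition Euler schemes have order $1/2$ [2, 7, 15]. Better orders are known under a strengthened componentwise condition [15], for piecewise smooth solutions [13], and for the implicit scheme applied to subgradient flows [19, 21]. In the last case, solving each implicit step by cutting planes gives $O(n\varepsilon^{-1}\log(1/\varepsilon))$ calls. For the whole class, the best published bound known to us is $O(\varepsilon^{-2})$, even in the plane.

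Lower bounds are known for the two parts of (2) separately. Lipschitz differential equations require a number of evaluations of order $\varepsilon^{-1}$, or $\varepsilon^{-2/3}$ with randomization [11, 12]. Accurate nonsmooth convex minimization requires at least a constant times $n$ evaluations [4, 18]. We know of no earlier result in which the two costs multiply.

Let $N^{\rm det}(n,\varepsilon)$ and $N^{\rm ran}(n,\varepsilon)$ be the deterministic and randomized numbers of solver calls needed for the normalized class of bounded, one-sided Lipschitz problems defined in Section 2. For $n\ge3$ and small $\varepsilon$, we prove

$$c\min\Big\{\frac n\varepsilon,\frac1{\varepsilon^2}\Big\}\le N^{\rm det}(n,\varepsilon)\le C\min\Big\{\frac n\varepsilon\log\frac1\varepsilon,\frac1{\varepsilon^2}\Big\}, \tag{4}$$

and, for every integer $k\ge1$,

$$N^{\rm ran}(n,\varepsilon)\ge c^k\min\Big\{\frac n\varepsilon,\frac1{\varepsilon^2}\Big\}\qquad\text{if } n\ge k\varepsilon^{-1/k}. \tag{5}$$

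The constants are absolute. The lower bounds hold for jointly convex objectives, as assumed in [22]. The deterministic one already holds for subgradient flows of convex Lipschitz functions.

The algorithm rests on the observation that each answer of the solver gives an inequality which is affine in the lifted curve $(x,|x|^2)$. These are the inequalities defining Bénilan's integral solutions [3]. Our use of them is related to the Brezis–Ekeland principle [5], Fitzpatrick's function [8] and the transportation formula of [6]. We combine them with the center-of-gravity method of Levin and Newman (see [18]). The lower bounds use the hidden-sign device of [4, 18]. The randomized one also builds a secret-sharing scheme, obtained from a linear code as in [16], into the dynamics.

Section 2 fixes the setting. Section 3 treats existence and identifies the inclusions that arise from DOP. Section 4 analyzes scheme (3), including a case in which it has order one. Section 5 presents the algorithm, and Section 6 proves the lower bounds.

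## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. The letters $c,C$ denote positive absolute constants, and "small" means smaller than an absolute constant. Put

$$F(x)=f(x)+B(x)\,\mathrm{SOL}(K,g(x,\cdot)).$$

**Definition 2.1.** The class $\mathcal D_n$ consists of the problems (2) on $[0,1]$, with $x^0=0$ and arbitrary $m$, such that $f$ and $B$ are Lipschitz, $g$ is continuous and convex in $w$, and

$$|v|\le1,\qquad \langle v-\tilde v,x-\tilde x\rangle\le|x-\tilde x|^2\qquad\text{whenever } v\in F(x),\ \tilde v\in F(\tilde x). \tag{6}$$

A velocity bound $M$, a one-sided Lipschitz constant $\lambda$ and a horizon $T\le1/\lambda$ reduce to this case by scaling. For example, suppose that $B$ is constant and $g(x,w)=\varphi(w)+\langle x,Bw\rangle$ with $\varphi$ convex. Then $F$ is one-sided Lipschitz with the Lipschitz constant of $f$.

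**Definition 2.2.** A *solver* is a mapping $y\mapsto w(y)\in\mathrm{SOL}(K,g(y,\cdot))$. An algorithm knows $f$, $B$ and $K$. It learns about $g$ only by calling the solver at adaptively chosen points, and all other computation is free.

The number $N^{\rm det}(n,\varepsilon)$ is the least $N$ such that some deterministic algorithm with at most $N$ calls returns a point within $\varepsilon$ of $x(1)$, for every problem in $\mathcal D_n$ and every solver. The number $N^{\rm ran}(n,\varepsilon)$ is defined likewise for randomized algorithms that succeed with probability at least $2/3$ for every problem and solver.

Each call thus produces a pair $(y,v)$ with $v\in F(y)$. Our upper bounds will in fact approximate the whole trajectory uniformly.

**Lemma 2.3** (see [20] and [22, Lemmas 2.2 and 2.3]). *Let $F:\mathbb R^n\rightrightarrows\mathbb B$ have closed graph and nonempty convex values. Then $\dot x\in F(x)$, $x(0)=0$, has an absolutely continuous solution on $[0,\infty)$. If $F$ comes from a problem in $\mathcal D_n$, every such solution satisfies (2) with a measurable control.*

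**Lemma 2.4** [9]. *A half-space whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.*

## 3. Existence of the solution and realization of inclusions by DOP

**Theorem 3.1.** *Every problem in $\mathcal D_n$ has a Carathéodory solution on $[0,\infty)$, and its state $x$ is unique.*

**Proof.** The solution sets of (1) are nonempty, compact and convex, and they have closed graph in $x$. Hence Lemma 2.3 applies. By (6), two states satisfy $\frac{d}{dt}|x-\tilde x|^2\le2|x-\tilde x|^2$, so they coincide. $\square$

The next theorem allows us to specify a DOP by its velocity mapping. For continuous single-valued mappings, a result of this kind is due to Baes, Diehl and Necoara [1].

**Theorem 3.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb B$ have closed graph and nonempty convex values. There is a convex function $g:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that, for every $x$,*

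$$\mathrm{SOL}(\mathbb B,g(x,\cdot))=F(x),\qquad \min_{w\in\mathbb B}g(x,w)=|x|^2.$$

**Proof.** For $y\in\mathbb R^n$ and $r\ge0$, let

$$\delta_y(r)=\min\Big\{1,\ \inf\big\{|x-y|^2:\ w\in F(x),\ \operatorname{dist}(w,F(y))\ge r\big\}\Big\}.$$

This function is nondecreasing. It is positive for $r>0$, since the graph is closed and $\mathbb B$ is compact. Hence $\theta_y(r)=\frac12\int_0^r\delta_y$ is convex, nondecreasing and positive for $r>0$. Define

$$g(x,w)=\sup_y\big\{2\langle x,y\rangle-|y|^2+\theta_y(\operatorname{dist}(w,F(y)))\big\}.$$

Then $g$ is convex and at most $|x|^2+(|w|+1)/2$. Taking $y=x$ gives $g(x,w)\ge|x|^2$, with strict inequality if $w\notin F(x)$.

If $w\in F(x)$, then $r=\operatorname{dist}(w,F(y))\le2$ for every $y$. Therefore $\theta_y(r)\le\delta_y(r)\le|x-y|^2$, and $g(x,w)=|x|^2$. $\square$

Thus every such $F$ satisfying (6) comes from a problem in $\mathcal D_n$ with $f=0$, $B=I$, $K=\mathbb B$ and jointly convex $g$. The optimal values of these problems carry no information about $F$.

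## 4. Stability analysis of the time-stepping scheme

Let $x^l$ be the polygon generated by (3), and let $v_i\in F(x_i)$ be its slopes. The first estimate is well known [7, 15].

**Lemma 4.1.** *For a problem in $\mathcal D_n$, start (3) at time $t_0\ge0$ from any point, with $l\le1$. Then, for $t_0\le t\le1$,*

$$|x^l(t)-x(t)|^2\le e^4\big(|x^l(t_0)-x(t_0)|^2+8l(t-t_0)\big).$$

*In particular, $N^{\rm det}(n,\varepsilon)\le C\varepsilon^{-2}$ for $\varepsilon\le1$.*

**Proof.** On the $i$th step $|x^l-x_i|\le l$, so (6) gives

$$\langle v_i-\dot x,x^l-x\rangle\le|x_i-x|^2+2l\le2|x^l-x|^2+4l.$$

Now apply Gronwall's inequality. $\square$

**Example 4.2.** The order $1/2$ is already attained in the plane. Identify $\mathbb R^2$ with $\mathbb C$, let $1/l$ be an integer, and put

$$r=\sqrt l,\qquad \beta(\xi)=\sqrt{(|\xi|^2-r^2)_+},\qquad a(\xi)=\frac{\xi}{\beta(\xi)+ir}.$$

Then $|a|\le1$, $\xi=ira+\beta a$, and $\beta a$ is normal to $\mathbb B$ at $a$. Hence $a$ is monotone, and $F(x)=\{-a(x+r/4)\}$ satisfies (6).

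In the variable $\xi=x+r/4$, the solution rotates on the circle of radius $r/4$. Each step of (3) multiplies $|\xi|^2$ by $1+l$, and $2\le(1+l)^{1/l}\le e$. The final error is therefore at least $(\sqrt2-1)\sqrt l/4$.

Under a joint strong convexity condition, the same scheme has order one with no dimension factor. This is not a Lipschitz estimate in disguise, since minimizers of strongly convex programs need not be Lipschitz in the state (see [17]). For example, $g=|x_1-x_2w|+x_2^2/2+w^2$ satisfies the convexity assumption below with $\mu=1$. Its minimizers at $(0,t)$ and $(t^2/2,t)$ are $0$ and $t/2$.

**Theorem 4.3.** *Consider a problem in $\mathcal D_n$ such that $g(x,w)-\frac\mu2|w|^2$ is jointly convex for some $\mu>0$. Assume that $g(\cdot,w)$ is $G$-Lipschitz on $2\mathbb B$ for each $w\in K$, and that*

$$|f(x)+B(x)w-f(y)-B(y)\tilde w|\le\kappa(|x-y|+|w-\tilde w|)$$

*for $x,y\in\mathbb B$ and $w,\tilde w\in K$. If $1/l$ is an integer, then*

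$$\max_{[0,1]}|x^l-x|\le e\,(2+2\kappa+\kappa^2G/\mu)\,l.$$

**Proof.** The minimizer $w(x)$ is unique, and the optimal value $V(x)$ satisfies

$$V((1-\theta)x+\theta y)\le(1-\theta)V(x)+\theta V(y)-\tfrac\mu2\theta(1-\theta)|w(x)-w(y)|^2.$$

So $V$ is convex, and its subgradients on $\mathbb B$ have norm at most $G$. Letting $\theta\downarrow0$ and then exchanging $x$ and $y$, we obtain

$$\mu|w(x)-w(y)|^2\le\langle p_x-p_y,x-y\rangle,\qquad p_x\in\partial V(x),\ p_y\in\partial V(y). \tag{7}$$

Choose $p_i\in\partial V(x_i)$ and put $\Delta_i=\langle p_{i+1}-p_i,v_i\rangle\ge0$. For $y$ on the segment $[x_i,x_{i+1}]$, inequality (7) and the monotonicity of $\partial V$ give $\mu|w(y)-w(x_i)|^2\le l\Delta_i$. Hence

$$|F(y)-v_i|\le\delta_i:=\kappa\big(l+\sqrt{l\Delta_i/\mu}\big).$$

Let $S=\sum_i\delta_i$. Since $|v_{i+1}-v_i|\le\delta_i$, summation by parts gives $\sum_i\Delta_i\le G(2+S)$. By the Cauchy–Schwarz inequality,

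$$S\le\kappa+\kappa\sqrt{G(2+S)/\mu}\le\kappa+\frac{2+S}2+\frac{\kappa^2G}{2\mu}.$$

Thus $S\le2+2\kappa+\kappa^2G/\mu$. Finally, $\int_0^1|\dot x^l-F(x^l)|\,dt\le lS$, so (6) and Gronwall's inequality give $|x^l-x|\le elS$. $\square$

## 5. An algorithm for DOP

We return to the whole class $\mathcal D_n$. For a curve $Z=(X,U)$ in $\mathbb R^n\times\mathbb R$ and fixed $y,v\in\mathbb R^n$, define

$$\operatorname{var}Z=U-|X|^2,\qquad D_yZ=U-2\langle X,y\rangle+|y|^2=\operatorname{var}Z+|X-y|^2,$$

$$L_{y,v}Z=(D_yZ)'-2\langle v,X-y\rangle-4D_yZ.$$

Both $D_yZ$ and $L_{y,v}Z$ are affine in $Z$. Moreover,

$$L_{y,v}Z(t)=(\operatorname{var}Z)'(t)-4\operatorname{var}Z(t)\qquad\text{if } y=X(t). \tag{8}$$

The right-hand side does not depend on $v$. This will let us choose a single call that yields a cut, whatever the solver answers.

**Lemma 5.1.** *There is an absolute constant $R\ge4$ with the following property. For every problem in $\mathcal D_n$ and every $\tau\in(0,1]$, there is a smooth curve $\bar Z=(\bar X,\bar U)$ on $[0,1]$ such that*

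(i) *$L_{y,v}\bar Z\le0$ whenever $v\in F(y)$;*

(ii) *$\operatorname{var}\bar Z\ge0$, $|\bar X-x|\le C\tau$ and $\bar U(0)\le C\tau^2$;*

(iii) *$|\bar Z|,|\bar Z'|\le R-2$, and $|\bar Z^{(j)}|\le C\tau^{-j}$ for all $j\ge0$, with $C$ independent of $j$.*

**Proof.** Fix $v_0\in F(0)$ and define a locally Lipschitz curve on $\mathbb R$ by

$$Z(t)=(x(t),|x(t)|^2)\quad(t\ge0),\qquad Z(t)=(tv_0,\ |tv_0|^2+2t^2)\quad(t<0).$$

Let $v\in F(y)$. For almost every $t>0$, (6) gives $L_{y,v}Z=2\langle\dot x-v,x-y\rangle-4|x-y|^2\le0$. For $t<0$,

$$L_{y,v}Z=2\langle v_0-v,-y\rangle+2t\langle v_0-v,v_0\rangle-4|t|-4|tv_0-y|^2-8t^2.$$

The first term is at most $2|y|^2\le4|tv_0-y|^2+4t^2$, and the second is at most $4|t|$. Hence $L_{y,v}Z\le0$ almost everywhere on $\mathbb R$.

Let $\rho=|\hat\vartheta|^2$, where $\vartheta\in C_c^\infty(-\frac14,\frac14)$ is normalized so that $\int\rho=1$. Then $\hat\rho$ is smooth and supported in $[-\frac12,\frac12]$. The functions $\xi^j\hat\rho(\xi)$ are therefore bounded in $C^4$ uniformly in $j$, and so

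$$|\rho^{(j)}(s)|\le C(1+|s|)^{-4}\qquad\text{for all } j\ge0.$$

Put $\bar Z(t)=\int\rho(s)Z(t-\tau s)\,ds$. Property (i) holds because $\rho\ge0$ and $L_{y,v}$ is affine with constant coefficients. Property (ii) follows from Jensen's inequality and the bounds $|X'|\le1$ and $U(t)\le3t^2$. Property (iii) follows from $|Z(t)|+|Z'(t)|\le C(1+t^2)$ and the formula $\bar Z^{(j)}(t)=\tau^{-j}\int\rho^{(j)}(s)Z(t-\tau s)\,ds$. $\square$

**Algorithm 5.1.**

**Step 0.** Given a small $\tau>0$, set

$$q=\lceil6\log(1/\tau)\rceil,\quad l=\lceil e^2/(q\tau)\rceil^{-1},\quad\delta=\tau^4,\quad J=\lceil3(n+1)(q+1)\log(R/\delta)\rceil.$$

Let $t_k=kl$ and $x_0=0$. Carry out Steps 1–3 for $k=0,\dots,1/l-1$.

**Step 1.** Let $\mathcal P$ be the space of polynomial curves $[t_k,t_{k+1}]\to\mathbb R^{n+1}$ of degree at most $q$. For $C^1$ curves on this interval, put

$$\|Z\|=\max_t\max\{|Z(t)|,|Z'(t)|\},\qquad \mathcal G(Z)=e^{-4l}\operatorname{var}Z(t_{k+1})-D_{x_k}Z(t_k).$$

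The functional $\mathcal G$ is concave. Let $Q_0=\{Z\in\mathcal P:\|Z\|\le R,\ \mathcal G(Z)\ge0\}$.

**Step 2.** For $j=0,\dots,J-1$, let $Z_j=(X_j,U_j)$ be the centroid of $Q_j$. Choose $s_j\in[t_k,t_{k+1}]$ with

$$\gamma_j:=(\operatorname{var}Z_j)'(s_j)-4\operatorname{var}Z_j(s_j)\ge0.$$

Call the solver at $y_j=X_j(s_j)$ to obtain $v_j\in F(y_j)$. Set

$$Q_{j+1}=\{Z\in Q_j:\ L_{y_j,v_j}Z(s_j)\le\gamma_j\}.$$

**Step 3.** Take any $Z=(X,U)\in Q_J$ and put $x_{k+1}=X(t_{k+1})$. On $(t_k,t_{k+1}]$, output the polygon of scheme (3) started from $x_k$ with step $l/q^2$.

**Theorem 5.2.** *For small $\tau$, every problem in $\mathcal D_n$ and every solver, Algorithm 5.1 is well defined. It makes at most $Cn\tau^{-1}\log(1/\tau)$ calls, and its output is uniformly within $C\tau$ of $x$.*

**Proof.** For small $\tau$ we have $\tau\le q\tau/(2e^2)\le l\le q\tau/e^2\le1/2$. The number of calls is therefore $(J+q^2)/l\le Cnq/\tau$.

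Take $\bar Z$ from Lemma 5.1 and put

$$E_k=D_{x_k}\bar Z(t_k)=\operatorname{var}\bar Z(t_k)+|\bar X(t_k)-x_k|^2.$$

We show that if $|x_k|\le2$, then the $k$th stage is well defined and

$$E_{k+1}\le e^{6l}(E_k+C\delta/l). \tag{9}$$

The constant curve $(x_k,|x_k|^2-1)$ has norm less than $R$ and satisfies $\mathcal G=1-e^{-4l}>0$. Hence $Q_0$ is a convex body. Suppose that $Q_j$ is a convex body. From $\mathcal G(Z_j)\ge0$ we get

$$e^{-4l}\operatorname{var}Z_j(t_{k+1})\ge\operatorname{var}Z_j(t_k).$$

The mean value theorem, applied to $e^{-4t}\operatorname{var}Z_j(t)$, provides $s_j$. By (8), the cut passes through $Z_j$. Its affine functional is not constant, because adding $1$ to $U$ lowers it by $4$. By Lemma 2.4, all the sets $Q_j$ are convex bodies, and

$$\operatorname{vol}Q_J\le(1-1/e)^J\operatorname{vol}Q_0<(\delta/R)^{\dim\mathcal P}\operatorname{vol}\{Z\in\mathcal P:\|Z\|\le R\}.$$

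Thus $Q_J$ contains no $\|\cdot\|$-ball of radius $\delta$.

Let $P\in\mathcal P$ be the Taylor polynomial of $\bar Z$ at $t_k$. By Lemma 5.1(iii),

$$\|P-\bar Z\|\le C\tau^{-1}\frac{(l/\tau)^q}{q!}\le C\tau^{-1}e^{-q}\le\delta.$$

There is an absolute constant $C_1$ such that all the cut functionals are $C_1$-Lipschitz, and $\mathcal G$ is $C_1$-Lipschitz on the ball of radius $R$ in $C^1$. With $Z$ as in Step 3, put $\tilde Z=(1-l)Z+l\bar Z$. Then $\|\tilde Z\|\le R-2l$. By Lemma 5.1(i),

$$L_{y_j,v_j}\tilde Z(s_j)\le(1-l)\gamma_j\le\gamma_j\qquad\text{for all } j.$$

Consider the ball of radius $\delta$ in $\mathcal P$ centered at $(1-l)Z+lP+(0,C_1\delta)$. Each of its elements is within $2\delta$ of $\tilde Z+(0,C_1\delta)$. The shift lowers every cut functional by $4C_1\delta$, so each element satisfies all the cuts. Each element also has norm at most $R-2l+(C_1+2)\delta\le R$.

Since this ball is not contained in $Q_J$, the functional $\mathcal G$ must be negative somewhere on it. Consequently $\mathcal G(\tilde Z)\le C\delta$. On the other hand, $\mathcal G(Z)\ge0$ and $\operatorname{var}\bar Z\ge0$ give

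$$\begin{aligned}\mathcal G(\tilde Z)&=(1-l)\mathcal G(Z)+l\,\mathcal G(\bar Z)+e^{-4l}l(1-l)|x_{k+1}-\bar X(t_{k+1})|^2\\&\ge l\big(e^{-4l}(1-l)E_{k+1}-E_k\big).\end{aligned}$$

This proves (9).

We have $E_0=\bar U(0)\le C\tau^2$. Iterating (9) gives $E_k\le e^6(E_0+C\delta/l^2)\le C\tau^2$, and hence $|x_k-x(t_k)|\le C\tau$. In particular, the condition $|x_k|\le2$ is maintained. By Lemma 4.1, the squared error of the output is at most $C(\tau^2+l^2/q^2)\le C\tau^2$. $\square$

Theorem 5.2 and Lemma 4.1 give the upper bound in (4).

## 6. Lower bounds for DOP

By Theorem 3.2, it suffices to construct mappings $F$ together with selections, which play the role of the solver. Unused coordinates are given velocity zero.

Both constructions hide one bit in each of many short time intervals. Divide $[0,J\tau)$ into $J$ half-open *windows* of length $\tau$. Give each window $I$ a bit $\alpha_I\in\{0,1\}$ and a sign vector $\sigma_I\in\{-1,1\}^d$. For $s\in I$, put

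$$\chi(s)=\tau^2\sin^2(\pi s/\tau),\qquad\psi(s)=\chi(s)\sigma_I,\qquad\alpha(s)=\alpha_I,$$

and let these functions vanish outside $[0,J\tau)$. Each $\psi_i'$ is $2\pi^2$-Lipschitz and bounded by $\pi\tau$. For $y\in\mathbb R^d$, let

$$\nu(s,y)=\|y-\psi(s)\|_\infty=\max_{i,\pm}\ \pm(y_i-\psi_i(s)).$$

At a point with $s\in I$, our solvers use the following *inspection rule*. They inspect the signs $\sigma_{I,i}$ in order of decreasing $|y_i|$, with ties broken by index, and stop at the first $i$ with $\sigma_{I,i}y_i\le0$. If there is no such $i$, they also read $\alpha_I$.

If the inspection stops at $i$, then $|y_i-\psi_i(s)|=|y_i|+\chi(s)$. This is at least $|y_j-\psi_j(s)|$ for every uninspected $j$. In that case, therefore,

$$\nu(s,y)\ge\chi(s),\quad\text{and the maximum defining }\nu\text{ is attained at an inspected index.} \tag{10}$$

**Lemma 6.1.** *Suppose that each answer depends on $(\sigma,\alpha)$ only through the data obtained by the inspection rule. Fix $\alpha$, and choose all signs independently and uniformly. Then an algorithm with at most $N$ calls causes on average at most $2N/d$ distinct bits to be read.*

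**Proof.** Condition on the algorithm's random choices and on everything inspected so far. The remaining signs are independent and uniform. Each newly inspected sign stops the current inspection with probability at least $1/2$. Hence a call reveals on average at most two new signs. A bit is read only after all $d$ signs of its window have been revealed. $\square$

**Theorem 6.2.** *For $n\ge3$ and small $\varepsilon$,*

$$N^{\rm det}(n,\varepsilon)\ge c\min\{n/\varepsilon,1/\varepsilon^2\}.$$

*The bound already holds for $F=-\partial\Phi$ with $\Phi$ convex and $1$-Lipschitz, even if each call also reports the value of $\Phi$.*

**Proof.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$ with $\zeta'=-\frac12$ on $[-\frac12,\frac12]$ and $\zeta'=0$ outside $[-1,1]$. Let $h(r)=r^2/2$ for $|r|\le1$ and $h(r)=|r|-\frac12$ otherwise. For a large absolute constant $\Lambda$ and a large integer $J$, put

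$$T_0=\frac1{4\Lambda},\qquad\tau=\frac{T_0}{3J},\qquad d=\min\{n-2,\lfloor1/(4\pi\tau)\rfloor\}.$$

On $\mathbb R\times\mathbb R^d\times\mathbb R$, define $H(s,z)=\alpha(s)\chi(s)\zeta(z/\tau)$ and

$$\Psi(s,y,z)=-s+\Lambda h(s)+\Lambda h(z)+\max\Big\{\nu(s,y),\ \frac{\nu(s,y)+H(s,z)}2\Big\}.$$

The functions $\psi_i$ and $H$ are $C^{1,1}$, with second derivatives bounded by an absolute constant. They vanish for $|s|>1$ and are locally independent of $z$ for $|z|>1$. For large $\Lambda$, the function $\Psi$ is therefore a maximum of finitely many convex $C^1$ functions, and it is $4\Lambda$-Lipschitz. We take $\Phi=T_0\Psi$. Its flow at time $1$ is the flow of $\Psi$ at time $T_0$.

Since $0\le H\le\chi$, (10) shows that the inspection rule determines both the value of $\Psi$ and the gradient of an active piece. The solver uses this gradient.

We next identify the trajectory. At a point with $y=\psi(s)$ and $|s|,|z|\le1$, the set $\partial\Psi$ contains

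$$\big(-1+\Lambda s-\tfrac12\langle p,\psi'(s)\rangle+\tfrac12H_s,\ \ \tfrac12p,\ \ \Lambda z+\tfrac12H_z\big)\qquad\text{whenever }\|p\|_1\le1.$$

Solve, from zero initial values,

$$(1+|\psi'(s)|^2)\,\dot s=1-\Lambda s-\tfrac12H_s(s,z),\qquad\dot z=-\Lambda z+\frac{\alpha(s)\chi(s)}{4\tau}.$$

Here $|\psi'|^2$ and $|H_s|$ are at most $\pi\tau$. For small $\tau$, it follows that $\frac13\le\dot s\le2$ and $0\le z\le\tau/2$ on $[0,T_0]$. The vector $p=-2\psi'(s)\dot s$ satisfies $\|p\|_1\le4\pi d\tau\le1$. Hence $(s,\psi(s),z)$ is the subgradient flow of $\Psi$. It crosses every window, so

$$z(T_0)\ge\frac{\tau^2}{32}\sum_I\alpha_I,\qquad\text{and}\qquad z(T_0)=0\ \text{ if }\alpha=0.$$

Consider a deterministic algorithm with $N\le dJ/4$ calls, and run it with $\alpha=0$. By Lemma 6.1, there is a choice of signs for which at most $J/2$ bits are read. Change every unread bit to $1$. The answers, and hence the output, stay the same. The final state, however, moves by at least $J\tau^2/64=T_0^2/(576J)$.

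Let $J$ be the largest integer for which this number exceeds $2\varepsilon$. The algorithm then fails on one of the two problems. Since $J\ge c/\varepsilon$ and $d\ge c\min\{n,1/\varepsilon\}$, the theorem follows. $\square$

In this example the bits act on $z$ through a weighted sum, which random sampling can estimate. For (5) we need dynamics that decode a secret about which any small set of bits gives no information. We use the following standard consequence of the Gilbert–Varshamov argument.

**Lemma 6.3.** *For every $b\ge1$ there are nonempty sets $A_0,A_1\subset\{0,1\}^b$ at Hamming distance greater than $b/10$ with the following property. Under the uniform distribution on either set, any collection of at most $b/10$ coordinates is uniformly distributed.*

**Proof.** The number $V$ of words of weight at most $b/10$ satisfies $V\le2^{0.47b}$. Let $E$ be a maximal binary linear code whose nonzero words have weight greater than $b/10$. Every word is within distance $b/10$ of $E$, so $|E|\ge2^b/V$.

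The code $A_0=E^\perp$ thus has at most $V$ words. It projects onto any collection of at most $b/10$ coordinates, since no nonzero word of $E$ is supported there. As $V^2<2^b$, some word $a$ has distance greater than $b/10$ from $A_0$. Take $A_1=A_0+a$. $\square$

**Theorem 6.4.** *For small $\varepsilon$, every integer $k\ge1$ and every $n\ge k\varepsilon^{-1/k}$,*

$$N^{\rm ran}(n,\varepsilon)\ge c^k\min\{n/\varepsilon,1/\varepsilon^2\}.$$

**Proof.** The absolute constants $T_0,\theta\in(0,\frac14]$ and the integers $b,d\ge1$ will be chosen below. Put $\tau=T_0(2b)^{-k}$ and $\tau_j=(2b)^j\tau$, and assume that $\pi d\tau\le1$. The windows cover $[0,T_0)$.

*Step 1: the hidden bits.* We form a tree of intervals. Its root is $[0,T_0)$, at level $k$. An interval at level $j\ge1$ has length $\tau_j$, and its children are the $b$ intervals of length $\tau_{j-1}$ that make up its first half. The leaves are windows.

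Give the root a uniformly random bit. Recursively, if an interval has bit $\beta$, choose the vector of its children's bits uniformly from $A_\beta$, using fresh randomness. Windows that are not leaves get the bit $0$.

Let $r=\lfloor b/10\rfloor+1$. We claim that

$$\text{the joint law of fewer than } r^k\text{ window bits does not depend on the root bit.} \tag{11}$$

This follows by induction on $k$. Fewer than $r$ children of the root contain $r^{k-1}$ or more of the chosen leaves. The bits of these children are jointly uniform by Lemma 6.3. Given all the children's bits, the subtrees are independent. In each remaining subtree, the law of the chosen leaves does not depend on the child's bit.

*Step 2: the dynamics.* The first variables are $s\in\mathbb R$ and $y\in\mathbb R^d$. With $\omega=\min\{1,\nu(s,y)/\tau^2\}$, they obey

$$\dot s=1+\langle p,\psi'(s)\rangle,\qquad\dot y=-p,\qquad p\in(1+\omega)\,\partial\|\cdot\|_\infty(y-\psi(s)). \tag{12}$$

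They produce the signal

$$a_0=\alpha(s)\min\{1,\ 2(\chi(s)/\tau^2-\omega)_+\},$$

which vanishes when $\nu\ge\chi$.

For $j=1,\dots,k$ there is a further block of state variables $\xi_jY_j\in\mathbb R^b$, where $\xi_j^2=\theta^j\tau^2\tau_{j-1}$. Let $W_j$ be the projection of $Y_j$ onto $[0,1]^b$. The sets $\hat A_\beta=A_\beta+[-\frac14,\frac14]^b\subset\mathbb R^b$ are at Euclidean distance at least $\sqrt{b/40}$. Put

$$a_j=\min\big\{1,\ \sqrt{40/b}\,\operatorname{dist}(W_j,\hat A_0)\big\}.$$

Then $a_j=\beta$ whenever $W_j\in\hat A_\beta$.

Fix a Lipschitz function $\phi$ supported in $[\frac12,\frac34]$ with $\int\phi^2=3$. For $1\le i\le b$, let $\phi_{j,i}$ be the $\tau_j$-periodic function equal to $\phi(s/\tau_{j-1}-i+1)$ on $[0,\tau_j]$. Define

$$u_{j,i}=\phi_{j,i}(s)^2(a_{j-1}-W_{j,i})-\frac{W_{j,i}}{32b}.$$

Then $|u_{j,i}|\le M:=1+\max\phi^2$. Omitting the indices $j,i$, we prescribe

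$$\tau_{j-1}\dot Y\in\begin{cases}\{M\},&Y<0,\\ [u,M],&Y=0,\\ \{u\},&0<Y<1,\\ [-M,u],&Y=1,\\ \{-M\},&Y>1.\end{cases} \tag{13}$$

Relations (12) and (13) define a mapping $F_0$ on $\mathbb R^{1+d+kb}$ with closed graph and nonempty convex values. By (10), the inspection rule determines an element of $F_0$ at every point. Namely, take $p$ along an inspected coordinate attaining $\nu$, and take the value $u$ in (13) when $Y\in[0,1]$.

*Step 3: verification of (6).* The velocities in (12) are bounded by an absolute constant. The squared speed of the $j$th block is at most $\theta^j\tau^2bM^2/\tau_{j-1}\le\theta^jM^2$. Hence $F_0$ is bounded by an absolute constant.

Take two points of the graph of $F_0$, and let $\Delta$ denote the difference of a quantity between them. The subgradient inequality for the norm gives

$$\langle\Delta p,\Delta(y-\psi(s))\rangle\ge\Delta\omega\,\Delta\nu\ge\tau^2(\Delta\omega)^2.$$

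We also have $\|p\|_1\le2$ and $|\Delta a_0|\le2|\Delta\omega|+2\pi|\Delta s|/\tau$. Taylor's formula for $\psi$ therefore yields

$$\Delta\dot s\,\Delta s+\langle\Delta\dot y,\Delta y\rangle\le-\tau^2(\Delta\omega)^2+4\pi^2(\Delta s)^2\le-\frac{\tau^2}8(\Delta a_0)^2+C(\Delta s)^2. \tag{14}$$

Now consider one coordinate in (13), and write $\tilde u=\tau_{j-1}\dot Y$. The number $u-\tilde u$ is normal to $[0,1]$ at $W$, and $-\tilde u/M\in\partial|\cdot|(Y-W)$. Both relations are monotone, so $\Delta\tilde u\,\Delta Y\le\Delta u\,\Delta W$.

Let $m_i$ be the mean of the two values of $\phi_{j,i}^2$. Then $|\Delta(\phi_{j,i}^2)|\le2\sqrt{m_i}\,|\Delta\phi_{j,i}|$. Since $|a_{j-1}-W|\le1$,

$$\begin{aligned}\Delta\big(\phi_{j,i}^2(a_{j-1}-W)\big)\Delta W&\le m_i\big(\Delta a_{j-1}\Delta W-(\Delta W)^2\big)+2\sqrt{m_i}\,|\Delta\phi_{j,i}||\Delta W|\\&\le\tfrac12m_i(\Delta a_{j-1})^2+2(\Delta\phi_{j,i})^2.\end{aligned}$$

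For fixed $j$, the functions $\phi_{j,i}$ have disjoint supports. Thus $\sum_im_i\le C$ and $\sum_i(\Delta\phi_{j,i})^2\le C(\Delta s)^2/\tau^2$. In addition, $|\Delta W_j|^2\ge b(\Delta a_j)^2/40$. Summing over $i$, we obtain

$$\xi_j^2\langle\Delta\dot Y_j,\Delta Y_j\rangle\le\theta^j\Big(C\tau^2(\Delta a_{j-1})^2-\frac{\tau^2}{1280}(\Delta a_j)^2+C(\Delta s)^2\Big). \tag{15}$$

Choose $\theta$ with $C\theta\le1/1280$, and add (14) and (15) for $j=1,\dots,k$. Each positive term in $(\Delta a_{j-1})^2$ is absorbed by the preceding level. The sum is at most $C(\Delta s)^2$, with $C$ independent of $b,d,k$ and $T_0$.

For a small absolute constant $T_0$, the mapping $F=T_0F_0$ therefore satisfies (6). Its state at time $1$ is the state of (12)–(13) at time $T_0$.

*Step 4: the trajectory decodes the root bit.* The solution from zero satisfies

$$y=\psi(s),\qquad\dot s=(1+|\psi'(s)|^2)^{-1}\in[\tfrac12,1],\qquad\tau_{j-1}\dot Y_{j,i}=u_{j,i}.$$

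Indeed, $p=-\psi'(s)\dot s$ has $\|p\|_1\le\pi d\tau\le1$, and the last equation leaves $[0,1]$ invariant.

On the third quarter of a window $I$ we have $a_0=\alpha_I$. We show by induction on $j\ge1$ that $Y_j\in\hat A_\beta$, and hence $a_j=\beta$, whenever $s$ lies in the closed second half of a level-$j$ interval with bit $\beta$.

Let $\beta_i$ be the bit of its $i$th child. Within the interval, $\phi_{j,i}$ is nonzero only on the third quarter of that child, where $a_{j-1}=\beta_i$. Hence

$$\frac d{dt}(Y_{j,i}-\beta_i)=-\frac{\phi_{j,i}(s)^2}{\tau_{j-1}}(Y_{j,i}-\beta_i)-\frac{Y_{j,i}}{16\tau_j}.$$

The time integral of $\phi_{j,i}^2/\tau_{j-1}$ over the child is at least $3$. The time spent in the whole interval is at most $2\tau_j$. So $|Y_{j,i}-\beta_i|\le e^{-3}+\frac18<\frac14$ on the second half, as required.

Since $s(T_0)\in[T_0/2,T_0]$, any two final states with different root bits are at distance at least

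$$\xi_k\sqrt{b/40}=\theta^{k/2}(2b)^{-k}\,T_0\sqrt{T_0/80}. \tag{16}$$

*Step 5: counting the calls.* Suppose that (16) exceeds $2\varepsilon$. A successful algorithm with $N$ calls then identifies the root bit with probability at least $2/3$. Choose the signs uniformly and independently of the bits. Together with the solver, the algorithm becomes a randomized procedure that reads window bits.

Stop this procedure, with a fixed guess, just before it reads its $r^k$th distinct bit. For each outcome of the signs and of the algorithm's random choices, the stopped procedure is a decision tree of depth less than $r^k$. By (11), it is correct with probability $1/2$. By Lemma 6.1 and Markov's inequality, stopping occurs with probability at most $2N/(dr^k)$. Hence $\frac23\le\frac12+2N/(dr^k)$, and

$$N\ge\frac d{12}\Big(\frac b{10}\Big)^k. \tag{17}$$

Let $b$ be the largest positive integer for which (16) exceeds $2\varepsilon$. If there is none, then $\varepsilon\ge c_1^k$ for an absolute constant $c_1>0$. In that case the theorem holds with $c\le c_1^2$, because at least one call is necessary.

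Otherwise $(2b)^k\le1/\varepsilon$, so $kb\le n/2$. Maximality gives $(4b)^k\ge c\,\theta^{k/2}/\varepsilon$, and so $b^k\ge c_2^k/\varepsilon$ for an absolute constant $c_2>0$. For small $\varepsilon$ we have $n\ge k\varepsilon^{-1/k}\ge\log(1/\varepsilon)\ge4$. We may therefore take

$$d=\min\{\lfloor n/2\rfloor-1,\ \lfloor1/(\pi\tau)\rfloor\}\ge c\min\{n,b^k\}.$$

Then $1+d+kb\le n$, and (17) proves the theorem. $\square$

**Remark 6.5.** Taking $k=1$ shows that scheme (3) is optimal up to a constant, even among randomized algorithms, when $n\ge1/\varepsilon$. If $n\ge\varepsilon^{-\gamma}$ for a fixed $\gamma>0$, a fixed $k>1/\gamma$ gives the randomized lower bound $c_\gamma\min\{n/\varepsilon,\varepsilon^{-2}\}$ as $\varepsilon\to0$. Finally, let $\eta>0$ and take $k$ to be a small multiple of $\log(1/\varepsilon)$, rounded up. This gives the lower bound $c\,\varepsilon^\eta\min\{n/\varepsilon,\varepsilon^{-2}\}$ as soon as $n\ge C_\eta\log(1/\varepsilon)$.

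## 7. Conclusions

For bounded, one-sided Lipschitz differential optimization problems in dimension $n\ge3$, the deterministic number of solver calls is $\min\{n/\varepsilon,1/\varepsilon^2\}$ up to one logarithmic factor. The scheme of [22] is optimal up to a constant for $n\ge1/\varepsilon$. Algorithm 5.1 improves on it when $n\log(1/\varepsilon)$ is much smaller than $1/\varepsilon$. Randomization saves no fixed power of $\varepsilon$ once $n$ grows faster than $\log(1/\varepsilon)$. Under the joint strong convexity condition of Theorem 4.3, $O(1/\varepsilon)$ calls suffice with no dimension factor.

These results count solver calls only, and we make no claim about the arithmetic cost of the centroids in Algorithm 5.1. We have not decided whether the logarithm in (4) can be removed, or whether randomization lowers the exponent of $1/\varepsilon$ in a fixed dimension.
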